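# OPTIMAL SAMPLING STRATEGIES FOR THE FINITE POPULATION DISTRIBUTION FUNCTION UNDER NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Suppose a survey variable is an unknown function of a known auxiliary variable plus i.i.d. errors of unknown distribution, and the sampling fraction tends to zero. We show that a two-phase sample estimates the population distribution function at a given point as accurately, to first order, as the best sequential strategy could *if the regression function were known*. This holds uniformly over all monotone regression functions and all error distributions. It extends to piecewise monotone and Hölder models under growth conditions, for which converse results are given. For integrated squared error in these models, with a bounded regression function and errors of finite Fisher information, we find the local asymptotic minimax risk over all strategies.

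*Key words and phrases.* Adaptive estimation, auxiliary information, model-based sampling, optimal design, two-phase sampling.

**1. Introduction.** We ask how well the distribution function $F(t)=N^{-1}\sum_j I(y_j\le t)$ of a population of $N$ units can be estimated from $n$ of them, when both the sample and the estimator may be chosen. An auxiliary value $x_j$ is available for every unit, and

$$y_j=m_j+\varepsilon_j,\qquad m_j=m(x_j), \tag{1}$$

where the $\varepsilon_j$ are independent with distribution function $G$. Neither $m$ nor $G$ is known.

Dorfman and Hall (1993) (DH hereafter) used (1) to compare a nonparametric form of the Chambers and Dunstan (1986) (CD) estimator with those of Kuo (1988), Rao, Kovar and Mantel (1990) and Chambers, Dorfman and Wehrly (1993) (CDW). They took the design as given and left the ranking of the estimators open. Our starting point is their Theorem 1. For a small sampling fraction, it gives the nonparametric CD estimator the variance $n^{-1}(V+I_3)$, where

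$$V=\operatorname{var}h(\varepsilon),\qquad h(e)=N^{-1}\sum_j I(m_j+e\le t),$$

$$I_3=\sigma^2\int\Big\{g(t-m)\,d_p/d_s-\int g(t-m)\,d_p\Big\}^2d_s .$$

Here $g=G'$, $\sigma^2=\operatorname{var}\varepsilon$, and $d_s,d_p$ are the sample and population densities of $x$. The term $V$ would remain if $m$ were known, and $I_3$ is the cost of estimating $m$. Now $I_3$ vanishes when $d_s\propto g(t-m)d_p$, that is, when the sample follows the conditional law of $x$ given $y=t$.

This design involves both unknowns, and the calculation needs smoothness. We show that the conclusion is nevertheless very general. With $n/N\to0$, the results are as follows.

1. No strategy, even a sequential one that knows $m$, improves on $V/n$ in the local minimax sense (Theorem 1).
2. For given $t$, one two-phase strategy attains $V/n+o(n^{-1})$ uniformly over all monotone $m$ and all $G$. No density, moment, continuity or boundedness is assumed. Under growth conditions, the same holds for piecewise monotone $m$ and for Hölder models in any dimension (Theorem 2).
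3. This fails for one-phase designs, for $m$ with order $n$ monotone pieces, and for Hölder models on a grid once $n$ reaches order $N^{4\beta/d}$ (Theorem 3).
4. For the whole distribution function, ignorance of $m$ generally does have a cost. We find it exactly, for bounded $m$ in these classes and errors of finite Fisher information (Theorem 4).

Two lines of work are closest. Müller (2009), for parametric regression, and Schick and Wefelmeyer (2013), for the response density in nonparametric regression, construct efficient estimators that exploit independent errors. They work with a given design and a fixed, smooth error density. Hahn, Hirano and Karlan (2011), Zrnic and Candès (2024) and Kluger and Bates (2026) choose the design from the data, without assuming (1). The benchmark in that setting is Neyman's (1934) allocation, which Armstrong (2022) shows cannot be improved by sequential designs. The bound $V$ is never above that benchmark and can be far below it. Theorem 2 is a form of adaptation in the sense of Bickel (1982), brought about by the design and uniform in $G$.

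Section 2 treats a single $t$, and Section 3 the whole function. Section 4 compares the strategies. Proofs are collected in the Appendix.

**2. Estimation at a point.**

2.1. *The bound and its attainment.* A *strategy* observes at most $n$ units in turn and then reports an estimate $\hat F(t)$. Each choice of unit may depend on the $x_j$, on earlier observations and on randomization. Expectations are over both model and design.

NOTATION. Write $\operatorname{av}$ for an unweighted average, and put $H_j(s)=G(s-m_j)$ and $\theta=\operatorname{av}H_j(t)=Eh(\varepsilon)$. We use two classes of pairs $(m,G)$.

- $\mathcal M(v)$: the units are listed in a known order, such as that of a scalar $x$. The list can be cut, at unknown places, into at most $v$ runs on each of which $m_j$ is monotone. $G$ is arbitrary.
- $\mathcal H(\beta,A)$: the $x_j$ are arbitrary points of $[0,1]^d$, and $\|H_j-H_k\|_\infty\le A|x_j-x_k|^\beta$, with $|\cdot|$ the maximum norm. Here $d$, $A$ and $0<\beta\le1$ are fixed. This covers $\beta$-Hölder $m$ with any bounded error density.

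Throughout, $n\to\infty$ and $n/N\to0$. The growth conditions are:

(M) the class is $\mathcal M(v)$, with $v/n\to0$ and $vn^{1/2}/N\to0$;

(H) the class is $\mathcal H(\beta,A)$, with $n/N^{4\beta/d}\to0$.

They are automatic when $v$ is fixed and when $d\le4\beta$, respectively.

THEOREM 1. *There is an absolute constant $C$ such that, for any $m,G,t$, any $0<\delta\le\frac12$ and any strategy, which may depend on all of these,*

$$\sup_{G_1:\,|dG_1/dG-1|\le\delta} nE_{m,G_1}\{\hat F(t)-F(t)\}^2\ \ge\ V-C\{\delta+(n\delta^2)^{-1}+(n/N)^{1/2}\}.$$

Define the *regret* of a strategy over a class to be

$$\sup_{(m,G)}\big[nE\{\hat F(t)-F(t)\}^2-V\big].$$

THEOREM 2. *Under (M) or (H), the two-phase strategy of subsection 2.2, with $\eta\to0$ sufficiently slowly, has regret at most $o(1)$, uniformly in $t$. The sequence $\eta$ does not depend on $m$, $G$ or $t$.*

Because $G$ is unrestricted, the result passes to other monotone population indices, such as the poverty gap.

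COROLLARY. *Let $\phi$ be left-continuous and decrease from 1 to 0. Under (M) or (H), a two-phase strategy estimates $\operatorname{av}\phi(y_j)$ with mean squared error at most $n^{-1}\operatorname{var}\{\operatorname{av}_j\phi(m_j+\varepsilon)\}+o(n^{-1})$, uniformly over the class.*

2.2. *The strategy.* Take $0<\eta\le1/6$ and put

$$\alpha=\eta^2,\qquad\lambda=\eta^6,\qquad K=\lceil\eta^{-18}\rceil .$$

Fix a nonincreasing $C^2$ function $\kappa$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

*Frame.* Under (M), keep the given order and let $L=\lceil\{v\min(n,Nn^{-1/2})\}^{1/2}\rceil$. Under (H), order the units along a Hilbert curve, a $(1/d)$-Hölder map of $[0,1]$ onto $[0,1]^d$, and let $L=\lceil n^{1/4}\rceil$. Discard fewer than $KL$ units from the end of the list. Cut the rest into $L$ consecutive strata, each made up of $B=\lfloor N/(KL)\rfloor$ clusters of $K$ consecutive units.

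*First phase.* In each stratum draw $\lfloor\eta n/L\rfloor$ clusters without replacement, and observe one random unit from each. Let $b>0$ be the smallest number such that a proportion at least $\alpha$ of this pilot sample lies in $(t,t+b]$. Replace every $y$ by $(y-t)/b$, so that now $t=0$ and $b=1$.

Let $\hat F_l$ be the pilot empirical distribution function in stratum $l$, and $\hat F_l^*$ its convolution with the standard normal law. Choose $l_0$ at random among the strata whose pilot proportion in $(0,1]$ is at least $\alpha/2$. Define

$$\tau=\hat F^*_{l_0}(0),\qquad \hat m_l=(\hat F_l^*)^{-1}(\tau),\qquad \hat h(e)=\operatorname{av}_l\kappa(\hat m_l+e),$$

$$\chi=-\kappa'+\lambda I_{(0,1]},\qquad r_l=\int\chi\,d\hat F_l\Big/\operatorname{av}_{l'}\int\chi\,d\hat F_{l'} .$$

The last denominator is at least $\lambda\alpha$.

*Second phase.* Let $U$ consist of the clusters untouched by the pilot. Draw three independent samples from $U$, with replacement.

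1. Draw $n_1=\lfloor\eta n/K\rfloor$ clusters with equal probabilities. At each draw, add independent standard normal variables $\zeta_j$ to the $K$ values $y_j$, and let $T$ be the $\lceil\tau K\rceil$th smallest sum.
2. Draw the *main sample* of $n_2=\lfloor(1-3\eta)n\rfloor$ units, with probabilities proportional to $r_l$. Record each residual $e$ from the stratum's $\hat m_l$.
3. Draw $n_3=\lfloor\eta n\rfloor$ units with equal probabilities, and record each $y$.

The estimate $\hat F(t)$ is the average, over all $n_1n_2n_3$ triples of draws, of

$$\begin{aligned}\Psi={}&\hat h(e)+\{\kappa(T+e)-\kappa(\hat m_l+e)\}\\&-r_l\{\kappa(y+T-\hat m_l)-\kappa(y)\}+\{I(y\le0)-\kappa(y)\},\end{aligned}\tag{2}$$

where $l$ is the stratum of the cluster. If $b$ does not exist, omit the first sample and take $r_l=1$ and $\Psi=I(y\le t)$.

NOTES. (i) The first term of (2) gives a smoothed CD estimator, and the last undoes the smoothing. The weight $r_l$ stands in for $g(t-m)$, and makes sense when there is no density.

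(ii) The middle terms remove the bias from estimating $m$, which is of order $(nh)^{-1}+h^2$ at bandwidth $h$ in DH. Suppose $m$ is constant on clusters. Then $T=m+Z$, where $Z$ has the same law in every cluster, and $e=\varepsilon+W$, where $W$ is a pilot error. In the identity

$$(m+Z)+(\varepsilon+W)=(m+\varepsilon)+(Z+W),$$

each of the four brackets can be sampled. The bias therefore cancels exactly, however poor the pilot is. Near-replicates play a role here like that of repeated measurements in Delaigle, Hall and Meister (2008), but no deconvolution is needed.

2.3. *Necessity of the conditions.*

THEOREM 3. *Let $t=0$. The regret has a positive lower limit in each of the following cases:*

(i) *over $\mathcal M(1)$, for all strategies that select the sample without using any $y$ values;*

(ii) *over $\mathcal M(v)$, for all strategies, if $\liminf v/n>0$;*

(iii) *over $\mathcal H(\beta,1)$, for all strategies, if the $x_j$ are the centers of $N$ equal subcubes of $[0,1]^d$ and $\liminf n/N^{4\beta/d}>0$.*

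NOTE. Thus (H) is sharp on a grid. When $N\ge n^{3/2}$, (M) reduces to $v=o(n)$ and is also sharp. We do not know whether $vn^{1/2}/N\to0$ is needed for smaller populations.

**3. Estimation of the whole distribution function.**

3.1. *Notation and result.* Let $\mu$ be a probability measure on the line, with $L^2(\mu)$ norm $\|\cdot\|$. Let $G_0$ have density $g$ with finite Fisher information $\mathcal I=\int g'^2/g$, and put $g_u=g(\cdot-u)$. Write $m\to M$ if $\max|m_j|$ stays bounded and the empirical distribution of the $m_j$ converges weakly to $M$. With $\varepsilon\sim G_0$, define

$$\mathcal V=\int\operatorname{var}M(t-\varepsilon)\,d\mu(t)+\frac1{\mathcal I}\bigg[\Big\{\int\|g_u\|\,dM(u)\Big\}^2-\Big\|\int g_u\,dM(u)\Big\|^2\bigg].$$

Let $\mathcal N_n$ consist of the models with regression values $m_j+a(m_j)$ and error law $G$, where $\sup|a|$, the Lipschitz constant of $a$, and $\sup|dG/dG_0-1|$ are all at most $n^{-1/4}$.

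THEOREM 4. (i) *If $m\to M$, every sequence of strategies satisfies*

$$\liminf\ \sup_{\mathcal N_n}\ nE\|\hat F-F\|^2\ge\mathcal V .$$

(ii) *Assume (M) or (H), and let $\delta>0$. There are $\eta$ and $K$, depending only on $\delta,\mu,M,G_0$, for which the strategy of subsection 3.2 satisfies*

$$\limsup\ nE\|\hat F-F\|^2\le\mathcal V+\delta$$

*along every sequence in the class with $m\to M$ and $G\to G_0$ in total variation.*

NOTES. (i) If $(m,G_0)$ lies in $\mathcal M(v)$, so does $\mathcal N_n$. If it lies in $\mathcal H(\beta,A)$, then $\mathcal N_n\subset\mathcal H(\beta,4A)$. Hence $\mathcal V$ is the local asymptotic minimax risk over all strategies.

(ii) The cost of not knowing $m$ is the gap in a triangle inequality. It vanishes exactly when $M$-almost all the $g_u$ are proportional in $L^2(\mu)$. This is always so for a single $t$. It is never so for two values of $t$, normal errors and nondegenerate $M$.

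3.2. *The strategy.* We modify subsection 2.2. The integer $K$ is now free, the data are not rescaled, and $\tau=\frac12$. Replace $\kappa(y)$ by the function $\boldsymbol\kappa(y):t\mapsto\kappa\{(y-t)/\eta^2\}$, and $I(y\le0)$ by $t\mapsto I(y\le t)$. Put

$$\hat\gamma_l=\int\boldsymbol\kappa'\,d\hat F_l,\qquad r_l=\frac{\|\hat\gamma_l\|+\eta}{\operatorname{av}\|\hat\gamma\|+\eta},\qquad a_l=\frac{\hat\gamma_l}{r_l}-\operatorname{av}\hat\gamma .$$

Fix compactly supported $C^2$ functions $\psi_1,\psi_2,\dots$ that are dense, in the $C^1$ norm, among compactly supported $C^1$ functions. Let hats denote moments over the pilot residuals. Choose $i\le1/\eta$ to maximize $(\hat E\psi_i')^2/(\widehat{\operatorname{var}}\,\psi_i+\eta)$. Put $\psi=(\psi_i-\hat E\psi_i)/\hat E\psi_i'$, or $\psi=0$ if $|\hat E\psi_i'|<\eta$. Finally, add to (2) the term

$$r_l(a_{l'}-a_l)\,\psi(e+T-\hat m_l),\tag{3}$$

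where $l'$ is the stratum of the main sample unit.

**4. Summary.** Table 1 gives the leading terms of $n$ times the mean squared error for a small sampling fraction. The middle three rows are taken from the formulae of DH. The numerical columns evaluate the formulae at $t=0$, for standard normal $m_j$ and $N(0,\sigma^2)$ errors.

TABLE 1. *Leading terms of the risk, with $H=H_j(t)$*

| Estimator | Design | Formula | $\sigma=1$ | $\sigma=1/3$ |
|---|---|---|---|---|
| Naive | Simple random | $\theta(1-\theta)$ | 0.250 | 0.250 |
| Kuo, CDW | Simple random | $\operatorname{av}H(1-H)$ | 0.167 | 0.072 |
| Kuo, CDW | Neyman | $[\operatorname{av}\{H(1-H)\}^{1/2}]^2$ | 0.154 | 0.039 |
| Nonparametric CD | Simple random | $V+I_3$ | 0.096 | 0.037 |
| Theorem 2 | Two-phase | $V$ | 0.083 | 0.016 |

By Minkowski's inequality, the last row never exceeds the third. As $\sigma\to0$ in this example, $V$ is of order $\sigma^2$, whereas each entry for simple random sampling is of order at least $\sigma$.

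The results have three limitations. They assume that (1) is correct. They require $n/N\to0$, whereas DH take a positive limit. And they are asymptotic: the powers of $\eta$ were chosen to make the proof work for every $G$, and we make no claim about moderate samples.

## APPENDIX

Each part is numbered after the subsection it supports. Since $E\{F(t)-\theta\}^2\le(4N)^{-1}$, the root mean squared errors for $F(t)$ and for $\theta$ differ by at most $(4N)^{-1/2}$. We therefore work with $\theta$.

**A2.1. Proof of Theorem 1.**

(a) *An information inequality.* Let the $y_j$ be independent, with laws depending regularly on $\vartheta\in[-\delta,\delta]^p$. Suppose the Fisher information of unit $j$ has trace at most $i_j$. Give $\vartheta$ the prior density proportional to $\prod_k\cos^2\{\pi\vartheta_k/(2\delta)\}$, and let $P_j$ be the resulting probability that unit $j$ is observed.

Under any strategy, the likelihood is the product of the densities of the observed values and a factor free of $\vartheta$. The score is thus a sum of martingale differences, and its mean squared length is at most $\sum P_ji_j$. The van Trees inequality [Gill and Levit (1995)] gives, for any estimator of a smooth $\theta(\vartheta)\in\mathbb R^p$,

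$$E|\hat\theta-\theta|^2\ge\frac{(E\operatorname{div}\theta)^2}{\sum_jP_ji_j+p\pi^2\delta^{-2}},\qquad\sum_jP_j\le n.\tag{A.1}$$

As in Armstrong (2022), the design drops out when all units are equally informative.

(b) *The bound.* Take $dG_\vartheta=\{1+\vartheta(h-Eh)\}\,dG$. Then $\theta'=V$, and we may take $i_j=V/(1-\delta)\le V+\delta$. Apply (A.1) and $V^2/(V+c)\ge V-c$. □

**A2.2. Proof of Theorem 2 and the Corollary.**

(a) *Preliminaries.* Fix $\eta$ and an arbitrary sequence of $(m,G,t)$ from the class. Constants $C$ are absolute, while $O$ and $o$ terms may depend on $\eta$ and the class. Let $\hat F_0$ be the mean of $h(\varepsilon_j)$ over the main sample. We shall prove

$$\limsup nE(\hat F-\hat F_0)^2\le C\eta .\tag{A.2}$$

Let $J$ be a random undiscarded unit, $J'$ a random unit of its stratum and $J''$ a random unit of its cluster. Define

$$\omega_1=\sup_sE|H_J(s)-H_{J'}(s)|,\qquad\omega_3=E\|H_J-H_{J''}\|_\infty^2,$$

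$$\omega_2=\operatorname{av}_l\sup_sE\{|H_J(s)-H_{J''}(s)|\mid J\in l\}\le\omega_3^{1/2}.$$

These are unchanged by rescaling $y$. We claim that

$$\omega_1\to0,\qquad n^{1/2}\min(\omega_2,\omega_3)\to0.\tag{A.3}$$

Under (M), $j\mapsto H_j(s)$ has total variation at most $2v$, so $\omega_1\le2v/L$. If stratum $l$ meets $v_l$ runs, then $\sum v_l\le v+L$ and $\omega_2\le\operatorname{av}2v_l/B=O\{(v+L)/N\}$. Under (H), if the list is cut into consecutive pieces, the $d$th powers of their diameters have a bounded sum. Jensen's inequality gives $\omega_1=O(L^{-\beta/d})$ and $\omega_3=O(N^{-\min(1,2\beta/d)})$. In both cases (A.3) follows, and also $L/n\to0$ and $Ln^{1/2}/N\to0$.

The set $U$ contains the same proportion $1-o(1)$ of every stratum. Passing to $U$ thus changes bounded averages by $o(1)$, and at most doubles nonnegative ones. Its clusters form a stratified random sample, so $\theta_U=\operatorname{av}_UH_j(t)$ satisfies

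$$E(\theta_U-\theta)^2=O(N^{-1}+L^2N^{-2})=o(n^{-1}).\tag{A.4}$$

Condition on the first phase. The errors in $U$ are still i.i.d., and $\hat F-\hat F_0$ is an average of the kernel $\Psi-h(\varepsilon)$, which is bounded in terms of $\eta$. Its square is an average of products involving at most six draws. Two distinct draws share a unit with probability $O(N^{-1})$. At a cost of $O(N^{-1})$ we may therefore give every draw fresh errors. The variance formula for a three-sample U-statistic then yields the conditional mean square

$$(E\Psi-\theta)^2+\sum_{i=1}^3\sigma_i^2/n_i+O(n^{-2}+N^{-1}).\tag{A.5}$$

Here $\sigma_i^2$ is the variance of the projection of $\Psi-h(\varepsilon)$ on the draw from sample $i$, that is, of its conditional mean given that draw. In (b)–(d), $E$ is conditional on the first phase, and $o_P$ refers to that phase. The $\sigma_i^2$ are bounded, so it is enough to control them with probability tending to 1.

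(b) *The pilot.* Let $F_l=\operatorname{av}_{j\in l}H_j$. Hoeffding's (1963) exponential inequality holds for pilot proportions: condition on the clusters drawn, and apply his Theorem 4, which compares sampling with and without replacement, to the moment generating function. Bracketing at quantiles of $F_l$ gives

$$D=\operatorname{av}_l\|\hat F_l-F_l\|_\infty=o_P(1).$$

If $b$ does not exist, then $1-\theta\le\alpha+o_P(1)$. In that case $E\Psi=\theta_U$, $\sigma_1=0$ and $\sigma_2^2,\sigma_3^2\le\alpha+o_P(1)$, which suffices for (A.2). From now on suppose that $b$ exists.

Let $\bar H$ be the measure with distribution function $\operatorname{av}F_l$. In the rescaled units,

$$\bar H(0,1)\le\alpha+2D,\qquad\bar H(0,1]\ge\alpha/2.\tag{A.6}$$

The first inequality follows from the minimality of $b$. The second fails with probability exponentially small in $n$. To see this, return to the original units and let $b_0\le\infty$ be the infimum of those $b'$ with $\bar H(t,t+b']\ge\alpha/2$. Failure puts a pilot proportion at least $\alpha$ in the nonrandom interval $(t,t+b_0)$, whose $\bar H$-measure is at most $\alpha/2$.

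For every function of the form $f(y)=\text{const}+\int I(y\le s)\,\nu(ds)$, with $\nu$ a signed measure of total variation $|\nu|$,

$$\operatorname{av}_j\Big|Ef(m_j+\varepsilon)-\int f\,d\hat F_{l(j)}\Big|\le|\nu|(\omega_1+D).\tag{A.7}$$

Put $\chi_j=E\chi(m_j+\varepsilon)$ and $r_j^0=\chi_j/\operatorname{av}_U\chi_k$. Write $r_j$ and $\hat m_j$ for the values in the stratum of $j$. Then (A.7) gives

$$\operatorname{av}|r_j-r_j^0|=o_P(1).\tag{A.8}$$

Let $G^*$ and $g^*$ be the distribution function and density of $\varepsilon+\zeta$. At least $\alpha L/2$ strata are eligible to be $l_0$. Apply (A.7) to $I_{(0,1]}$ and to $\Phi(-y)$, and use Markov's inequality. With probability tending to 1, stratum $l_0$ has a unit $k$ with

$$P(0<m_k+\varepsilon\le1)\ge\alpha/4,\qquad G^*(-m_k)=\tau+o_P(1).$$

The first relation makes $g^*\ge c=\varphi(3)\alpha/4$ within distance 2 of $-m_k$. The second then puts the $\tau$-quantile of $G^*$ within distance 1 of $-m_k$. Transferring a constant from the errors to the $m_j$, we may assume

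$$G^*(0)=\tau,\qquad g^*\ge c\ \text{ on }[-1,1].\tag{A.9}$$

Since $m$ may vary greatly within a stratum, $\hat m_j-m_j$ need not be small. We measure the error instead by

$$\Delta_j(u)=\chi_j\min(1,|u-m_j|)+E|\kappa(u+\varepsilon)-\kappa(m_j+\varepsilon)|.$$

This function is bounded by $C$, is $C$-Lipschitz, and does not decrease as $u$ moves away from $m_j$. Moreover,

$$P(0\le m_j+\varepsilon\le1)\min(1,|m_j-m_k|)\le\int_{-1}^2|H_j-H_k|,\tag{A.10}$$

because the integral is the expected length of the part of $[-1,2]$ between $m_j+\varepsilon$ and $m_k+\varepsilon$. The second term of $\Delta_j(m_k)$ equals $\int|\kappa'||H_j-H_k|$. Hence $E\Delta_J(m_{J'})\le C\omega_1$.

Fix $0<\delta<1$. All but a proportion $o_P(1)$ of the strata have $\|\hat F_l-F_l\|_\infty\le c\delta/2$. In such a stratum, let $p$ be the proportion of units with $m_k\ge\hat m_l-\delta$. By (A.9),

$$\tau+c\delta/2\ \ge\ \operatorname{av}_{k\in l}G^*(\hat m_l-m_k)\ \ge\ (1-p)(\tau+c\delta),$$

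so $p\ge c\delta/2$. In the same way, a proportion at least $c\delta/2$ have $m_k\le\hat m_l+\delta$. Using the first set when $\hat m_l\ge m_j$, and the second otherwise, we obtain

$$\Delta_j(\hat m_l)\le C\delta+2(c\delta)^{-1}\operatorname{av}_{k\in l}\Delta_j(m_k).$$

As $\delta$ is arbitrary,

$$\operatorname{av}\Delta_j(\hat m_j)=o_P(1).\tag{A.11}$$

(c) *Bias.* Now let $J$ be a random unit of the drawn cluster, so that $J$ is uniform on $U$. Let $Z$ be the $\lceil\tau K\rceil$th smallest $\varepsilon_j+\zeta_j$ in that cluster. It is independent of $J$. Let $\tilde\Psi$ be (2) with $T$ replaced by $m_J+Z$.

Write $e=\varepsilon+W$. The law of $W$ is that of $m_J-\hat m_J$ weighted by $r_J$, and $y$ is distributed as $m_J+\varepsilon$. Therefore

$$E\kappa(m_J+Z+e)=E\,r_J\,\kappa(y+m_J+Z-\hat m_J).$$

Also $E\hat h(e)=E\kappa(\hat m_J+e)$ and $Er_J=1$. It follows that $E\tilde\Psi=\theta_U$ exactly. We bound the effect of the replacement in two ways.

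First, $T-Z$ lies between the least and greatest $m_j$ in the cluster. So for every $w$,

$$|\kappa(T+w)-\kappa(m_J+Z+w)|\le\sum_{j\in\text{cluster}}|\kappa(m_j+Z+w)-\kappa(m_J+Z+w)|.$$

In both places where $T$ occurs in (2), $w$ is a fresh error plus a variable that, given the stratum, is independent of the cluster. Integrate over the fresh error, using $\kappa(y)=\int I(y\le s)|\kappa'(s)|\,ds$. Then average within each stratum. This gives

$$E|\Psi-\tilde\Psi|\le2(1+\max r_l)K\omega_2=O(\omega_2).\tag{A.12}$$

Second, fix the stratum and regard $E\Psi$ as a function $\Lambda(\mathbf m)$ of the $K$ regression values in the cluster. It is symmetric. It has bounded second derivatives, being a bounded function convolved with the normal density of the $\zeta_j$. Let $\bar m$ and $R$ be the mean and range of $\mathbf m$. The gradient at $\bar m\mathbf 1$ has equal entries, so the linear terms vanish when $\Lambda(\mathbf m)$ and $\operatorname{av}_j\Lambda(m_j\mathbf 1)$ are expanded there. Their difference is thus $O\{\min(1,R^2)\}$.

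Let $Q(u)=\sup_s\{G(s+u)-G(s)\}$. This function is subadditive, and $Q(1)\ge\alpha/2$ under (A.6). Hence $\min(1,R)\le4Q(R)/\alpha$. Since $Q(R)$ is the largest $\|H_j-H_k\|_\infty$ in the cluster, $E\Psi-E\tilde\Psi=O(\omega_3)$ under (A.6).

Neither bound uses (A.9). By (A.3) and (A.4), the first term of (A.5) has expectation $o(n^{-1})$.

(d) *Variance.* Put $h_\kappa(u)=\operatorname{av}_U\kappa(m_j+u)$ and

$$\begin{aligned}\Psi^0={}&h_\kappa(\varepsilon)+\{\kappa(m_J+Z+\varepsilon)-\kappa(m_J+\varepsilon)\}\\&-r_J^0\{\kappa(y+Z)-\kappa(y)\}+\{I(y\le0)-\kappa(y)\}.\end{aligned}$$

By (A.8) and the first part of $\Delta_j$ in (A.11),

$$E\min(1,|W|)=E\,r_J\min(1,|\hat m_J-m_J|)=o_P(1).$$

In $\tilde\Psi$ we may therefore replace $e$ by $\varepsilon$, and in its third term $\hat m_J$ and $r_J$ by $m_J$ and $r_J^0$, with mean absolute error $o_P(1)$. The second part of $\Delta_j$ allows $\hat m$ to be replaced by $m$ in the first two terms. With (A.12) and boundedness, this gives $E(\Psi-\Psi^0)^2=o_P(1)$. It remains to bound the projections of $\Psi^0-h(\varepsilon)$.

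By (A.9) and Hoeffding's inequality, $P(|Z|>z)\le2\exp(-2Kc^2z^2)$ for $z\le1$. Put $\bar Z=\min(1,|Z|)$ and $\rho^2=(K\alpha^2)^{-1}\le\eta^{14}$. Then $E\bar Z^2\le C\rho^2$ and $E\bar Z^4\le C\rho^4$.

Up to additive constants and terms bounded by $C\rho$, the projections on samples 2 and 3 are $h_\kappa(\varepsilon)-h(\varepsilon)$ and $I(y\le0)-\kappa(y)$. Now $0\le\kappa(y)-I(y\le0)\le I(0<y<1)$. So (A.6) and Jensen's inequality give

$$\sigma_2^2+\sigma_3^2\le C(\alpha+\rho^2)+o_P(1).$$

The design matters for sample 1. With $\Gamma(u)=E\kappa(u+\varepsilon)$ and $\bar\Gamma(z)=\operatorname{av}_U\Gamma(m_j+z)$, that projection is, up to a constant,

$$\Gamma(m_J+Z)-\Gamma(m_J)-r_J^0\{\bar\Gamma(Z)-\bar\Gamma(0)\}.\tag{A.13}$$

Let $w_j=P(0<m_j+\varepsilon\le1)$ and $\bar w=\operatorname{av}_Uw_j\ge\alpha/4$. Since $\chi_j=-\Gamma'(m_j)+\lambda w_j$,

$$\Gamma'(m_j)-r_j^0\bar\Gamma'(0)=\lambda(w_j-r_j^0\bar w).$$

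Thus (A.13) is at most $\lambda(1+r_J^0\bar w)\bar Z+C(1+r_J^0)\bar Z^2$ in absolute value. Also $E(r_J^0)^2\le\max r_j^0\le C/(\lambda\bar w)$. Therefore

$$\sigma_1^2\le C\{\lambda\rho^2+\rho^4/(\lambda\alpha)\}+o_P(1).$$

Since $K\rho^2=\eta^{-4}$, these bounds give

$$n\sum_i\sigma_i^2/n_i\le C\eta^{-5}(\eta^6+\eta^{14}\eta^{-8})+C\eta^{-1}\eta^2+o_P(1)\le C\eta+o_P(1).$$

This proves (A.2).

(e) *Conclusion.* As in (A.5), $E(\hat F_0-\theta)^2=V/n_2+O(N^{-1})$. The sequence $(m,G,t)$ was arbitrary, so (A.2) holds uniformly. If $\eta\to0$ slowly enough, then $nE(\hat F-\hat F_0)^2\to0$ and $nE(\hat F_0-\theta)^2-V\to0$ uniformly. This proves Theorem 2.

For the Corollary, write $\phi(y)=P(S\ge y)$ and generate independent copies $S_j$. The model for $y_j-S_j$ lies in the same class. Apply the strategy to it at $t=0$, and average the estimate over the $S_j$ of the units in $U$. These variables play no part in the selection. The same averaging turns $\hat F_0$ into the main sample mean of $\operatorname{av}_j\phi(m_j+\varepsilon)$, and Jensen's inequality completes the proof. □

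**A2.3. Proof of Theorem 3.**

(a) *Cases (i) and (ii).* Let $\varepsilon$ be 0 with probability $\frac12+\vartheta$ and 1 otherwise, where $|\vartheta|\le n^{-1/4}$. Give $\lfloor N/2\rfloor$ *informative* units the value $m_j=0$. For the other, *remote*, units let

$$m_j=2NRs_j+jR+u_j,$$

where $s_j=\pm1$ and the $u_j$ are independent and uniform on $\{1,\dots,R\}$. Then $V\le1/16$, $\partial\theta/\partial\vartheta\to\frac12$, and each informative unit has information $4+o(1)$. Deleting the errors of the remote units changes the law of the data by at most $N/R$ in total variation. Estimates may be confined to $[0,1]$. On letting $R\to\infty$, we may therefore treat remote observations as carrying no information on $\vartheta$.

In case (i), either the first or the last $\lfloor N/2\rfloor$ units receive on average at most $n/2$ observations. Make those informative, and choose the common sign of the others so that $m$ is nondecreasing. By (A.1), $n$ times the Bayes risk is at least $1/8-o(1)$.

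In case (ii), take $p=\lfloor cn\rfloor<v$, with $0<c<\frac12$ fixed. Make the first half informative. Cut the rest into $p$ nearly equal runs, with independent fair signs. Let $q$ be the expected number of these runs that are visited. Given the data, the visited signs are known, and the others remain fair and independent of each other and of $\vartheta$. The Bayes risks for the two parts of $\theta$ therefore add. At most $n-q$ informative units are observed on average, so $n$ times the total is at least

$$\frac n{16(n-q)}+\frac{n(p-q)}{16p^2}-o(1)\ \ge\ \frac1{16}\Big(1+\frac qn+\frac{p-q}n\Big)-o(1)\ \to\ \frac{1+c}{16}.$$

(b) *Case (iii).* We let a rough mean imitate a change in variance, a device used by Wang, Brown, Cai and Levine (2008). Put $m_j^0=x_{j1}-\frac12$ and $s_j=\operatorname{sign}m_j^0$. Let $h_0(e)$ be $\frac12-e$ truncated to $[0,1]$, let $V_0$ be its variance under $\Phi$, and put $u=(h_0-\frac12)/V_0^{1/2}$. This function is odd, bounded and Lipschitz.

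Choose a fixed $c>0$ such that $\xi=cn^{-1/4}\le\frac12N^{-\beta/d}$ for large $n$. Fix $a>0$. For $|\vartheta|\le\delta=\xi^2/(4a)$, let the error density be $g_\vartheta=\varphi(1+\vartheta u)$. Independently for each $j$, let $m_j-m_j^0$ take each of the values $\pm\xi$ with probability $\frac14+as_j\vartheta/(2\xi^2)$, and be 0 otherwise. For large $n$ and $j\ne k$,

$$\|H_j-H_k\|_\infty\le\tfrac12(|x_j-x_k|+2\xi)\le|x_j-x_k|^\beta .$$

Thus every realization lies in the class, and $V\to V_0$ uniformly.

After averaging over $m$, the $y_j-m_j^0$ are independent with densities

$$g_\vartheta+(\xi^2/4+as_j\vartheta/2)\,\mathcal Dg_\vartheta,\qquad\mathcal Df=\xi^{-2}\{f(\cdot+\xi)-2f+f(\cdot-\xi)\}.$$

These densities are at least $\varphi/8$ and tend to $\varphi$. We have $|\mathcal D(\varphi u)(e)|\le C\xi^{-1}\exp(|e|)\varphi(e)$ and $\vartheta=O(\xi^2)$. So their $\vartheta$-derivatives tend to $\varphi u+as_j\varphi''/2$, uniformly in $j$ and $\vartheta$, and are dominated by a multiple of $\exp(|e|)\varphi(e)$. As $u$ is odd, each unit has information at most $1+a^2/2+o(1)$.

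The mean of $F(0)$ in this model has derivative tending to $V_0^{1/2}+c_1a$, where $c_1=\int_0^{1/2}z\varphi(z)\,dz>0$. By (A.1), the lower limit of $n$ times the Bayes risk is at least

$$\frac{(V_0^{1/2}+c_1a)^2}{1+a^2/2+16\pi^2a^2/c^4},$$

which exceeds $V_0$ for small $a$. □

**A3.1. Proof of Theorem 4(i).** Let $\phi(y)\in\mathbb R^p$ be the first $p$ coordinates of $I(y\le\cdot)$ in an orthonormal basis of $L^2(\mu)$. With $\ell=-g'/g$, the vector $\gamma(u)=E\phi(u+\varepsilon)\ell(\varepsilon)$ contains the corresponding coordinates of $-g_u$. Put

$$\mathbf h(e)=\int\phi(u+e)\,dM(u),\qquad f=\int\gamma\,dM,\qquad\bar f=\int|\gamma|\,dM,$$

$$w=\mathbf h-E\mathbf h-f\ell/\mathcal I,\qquad a=\bar f\gamma/(\mathcal I|\gamma|),$$

with $a=0$ where $\gamma=0$. Then $Ew\ell=0$. Let $\mathcal V_p=E|w|^2+\bar f^2/\mathcal I$. For every vector $z$ with $|z|\le\bar f/\mathcal I$,

$$E|w+z\ell|^2\le\mathcal V_p,\qquad E(\mathbf h\cdot w)+\int a\cdot\gamma\,dM=\mathcal V_p.\tag{A.14}$$

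Approximate $w$ in $L^2(G_0)$ by a bounded $C^1$ function with mean zero and bounded derivative. Approximate $a$ in $L^1(M)$ by a Lipschitz function bounded by $\bar f/\mathcal I$. Then (A.14) holds with arbitrarily small errors. Keeping the same names, consider

$$m_j+\vartheta\cdot a(m_j),\qquad dG_\vartheta=(1+\vartheta\cdot w)\,dG_0,\qquad\vartheta\in[-n^{-1/3},n^{-1/3}]^p .$$

These models lie in $\mathcal N_n$ for large $n$. As a function of the error, the score of unit $j$ is

$$\frac{w-a(m_j)\,\vartheta\cdot w'}{1+\vartheta\cdot w}+a(m_j)\ell=w+a(m_j)\ell+o(1),$$

uniformly. The divergence of $\operatorname{av}E\phi(y_j)$ is the average inner product of $\phi(y_j)$ with this score. By continuity of translation in $L^1$, it tends uniformly to $E(\mathbf h\cdot w)+\int a\cdot\gamma\,dM$. Now (A.1) and (A.14) give the lower bound $\mathcal V_p$. Finally,

$$\mathcal V_p=E|\mathbf h-E\mathbf h|^2+(\bar f^2-|f|^2)/\mathcal I,$$

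which tends to $\mathcal V$ as the basis is exhausted. □

**A3.2. Proof of Theorem 4(ii).**

(a) *Preliminaries.* Fix $\eta$ and $K$. Center the errors so that $G^*(0)=\frac12$. The shifts needed converge, and they leave $\mathcal V$ unchanged. Then (A.9) holds for large $n$, with $c$ depending only on $G_0$.

Some fixed interval contains each $y_j$ with probability at least $\frac12$. Use it in place of $[0,1]$ in (A.10). This gives $\min(1,|m_j-m_k|)=O(\|H_j-H_k\|_\infty)$. It also gives (A.11), by the same proof, with $\Delta_j(u)=\min(1,|u-m_j|)$.

Consequently the pilot moments of each $\psi_i$ and $\psi_i'$ converge to their values under $G_0$. Let

$$\mathcal I_\eta=\max_{i\le1/\eta}\frac{(E\psi_i')^2}{\operatorname{var}\psi_i+\eta}.$$

The information $\mathcal I$ is the supremum of $(E\psi')^2/E\psi^2$ over compactly supported $C^1$ functions [Huber (1981), Section 4.4]. Hence $\liminf_{\eta\to0}\mathcal I_\eta\ge\mathcal I$. For small $\eta$, the choice $\psi=0$ has probability tending to zero. Up to $o_P(1)$, we may then replace $\psi$ by $\psi^0=(\psi_i-E\psi_i)/E\psi_i'$, with expectations under $G$. This has mean 0, mean derivative 1 and variance at most $\mathcal I_\eta^{-1}+o_P(1)$.

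Put $\gamma_j=E\boldsymbol\kappa'(m_j+\varepsilon)$, and define $r_j^0,a_j^0$ from the $\gamma_j$ as in subsection 3.2, averaging over $U$. By (A.7), these approximate $r_j,a_j$ in mean square.

(b) *Bias.* Replace $T$ by $m_J+Z$. After weighting by $r_J$, the unit $J$ and the main sample unit are i.i.d. The argument of $\psi$ in (3) is symmetric in these two units, and $a_{l'}-a_l$ is antisymmetric. So (3) has mean zero. Both bounds of A2.2(c) apply, uniformly in $t$, because the weights are bounded and $\psi$ is a difference of bounded monotone functions. The integrated squared bias is again $o(n^{-1})$.

(c) *Variance.* Use (A.5) with the kernel $\Psi$ itself, integrated over $\mu$. As before, we may compute the projections from

$$\Psi^0+r_J^0(a_k^0-a_J^0)\psi^0(\varepsilon+Z),$$

where $k$ is the main sample unit. Note that $Ea_k^0=Er_J^0a_J^0=0$. In what follows, $O$ terms are uniform in $K$.

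The projection on sample 1 is (A.13) minus $r_J^0a_J^0E\{\psi^0(\varepsilon+Z)\mid Z\}$. By the definition of $a_j^0$, it vanishes together with its first derivative at $Z=0$. Thus $n\sigma_1^2/n_1=O(KE\bar Z^4)+o_P(1)=O(K^{-1})+o_P(1)$.

Sample 3 contributes at most $2\eta\sup g+O(K^{-1})+o_P(1)$. The projection on the main sample is $h_\kappa(\varepsilon)+a_k^0\psi^0(\varepsilon)+O(K^{-1/2})$, up to a constant. Its two leading terms are uncorrelated, and

$$E\|a_k^0\|^2=\operatorname{av}\frac{\|\gamma_j\|^2}{r_j^0}-\|\operatorname{av}\gamma_j\|^2\le(\operatorname{av}\|\gamma_j\|+\eta)^2-\|\operatorname{av}\gamma_j\|^2 .$$

Let $n\to\infty$. The resulting bound depends only on $\eta,K,\mu,M,G_0$. Now let $K\to\infty$ and then $\eta\to0$. Finite information makes $g$ bounded and uniformly continuous, so

$$E\boldsymbol\kappa'(u+\varepsilon)(t)=\int\kappa'(z)\,g(t-u+\eta^2z)\,dz\to-g(t-u)$$

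uniformly. Likewise $h_\kappa(\varepsilon)$ tends to $M(\cdot-\varepsilon)$ in mean square. The upper limit of the bound is therefore at most $\mathcal V$. □
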